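\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem*{exmp}{Example}

\newcommand{\hGA}{\mathbf{\Gamma}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\reach}{\mathfrak{reach}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}

\title{Sharp Majorisation Bounds for Controlled Thermal Ladders:\\
From the Toy Model to Quantum Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can control do better than sorting the populations of an $n$-level system and letting it relax? We study this question for the finite-temperature ladder of Schulte-Herbr\"uggen, vom Ende and Dirr, who enclosed the reachable set of its classical toy model in a majorisation polytope when the energies are equidistant. --- We prove that every toy-model trajectory is majorised at all times by free relaxation if and only if the energy gaps satisfy a concavity condition. The condition holds near equidistant spectra and, at low temperature, for every non-degenerate spectrum. Under it we determine the closed convex hull of the reachable set. For equidistant energies we then allow arbitrary Hamiltonian controls. We prove a polytope bound for the full quantum system which is never larger, and in general strictly smaller, than the earlier toy-model bound; it fails for all other spectra. If the equidistant ladder also dephases at a rate above an explicit threshold and unitary control is instantaneous, we determine the closure of the quantum reachable set exactly, in every dimension.
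\end{abstract}

\section{Introduction}

A quantum system with coherent controls and a switchable coupling to a heat bath can be driven out of equilibrium, but not to every state. At temperatures $0<T<\infty$ its reachable set is hard to describe. \citet{SED20} therefore considered a hybrid system on the simplex $\Delta^{n-1}$ of probability vectors, in which only the populations evolve, and bounded its reachable set from outside. Here we replace their bound by the best possible convex one, and we pass from populations to density matrices.

\medskip
{\em Specification of the Toy Model} ---
Fix $n\ge2$, a Hamiltonian $H_0=\diag(\epsilon_1,\dots,\epsilon_n)$ with $\epsilon_1<\dots<\epsilon_n$, and $0<T<\infty$. Let $d\in\Delta^{n-1}$ be the Gibbs vector, $d_k\propto e^{-\epsilon_k/T}$. Put $w_k:=k(n-k)$ for $0\le k\le n$. The downward and upward rates between the levels $k$ and $k+1$ are
\begin{equation}\label{eq:rates}
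a_k:=\frac{w_k\,d_k}{d_k+d_{k+1}}\,,\qquad b_k:=\frac{w_k\,d_{k+1}}{d_k+d_{k+1}}\qquad(1\le k\le n-1)\,,
\end{equation}
and $a_0=b_0=a_n=b_n:=0$. The generator $B_0$ is given in terms of the currents $f_k$ by
\begin{equation}\label{eq:current}
(-B_0x)_k=f_k(x)-f_{k-1}(x)\,,\qquad f_k(x):=a_kx_{k+1}-b_kx_k\,,\qquad f_0=f_n:=0\,.
\end{equation}
A trajectory of the toy model $\Lambda_d$ follows $\dot x=-B_0x$, except that arbitrary permutations $\pi\in\mathcal S_n$ may be applied at a locally finite set of times $t\geq0$. The set of all states visited from $x_0$ is $\reach_{\Lambda_d}(x_0)$.

We write $x^\downarrow$ for the non-increasing rearrangement of $x$, and $S_k(x):=x_1+\dots+x_k$. Majorisation $x\prec v$ means $S_k(x^\downarrow)\le S_k(v^\downarrow)$ for all $k$, with equality for $k=n$. Equivalently, $x$ lies in the polytope $\Delta^{n-1}_e(v):=\conv\{\pi(v)\,|\,\pi\in\mathcal S_n\}$ \citep{MOA11}. Our reference trajectory is the \emph{free relaxation} of the sorted initial state,
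\begin{equation}\label{eq:free}
y(\tau):=e^{-\tau B_0}x_0^\downarrow\quad(0\le\tau<\infty)\,,\qquad y(\infty):=d\,.
\end{equation}
It is continuous on $[0,\infty]$ and satisfies $\frac{d}{d\tau}S_k(y)=f_k(y)$.

\section{State-of-the-Art}

The known results rest on the following hypothesis.

\medskip\noindent
\textbf{Assumption A}: All gaps $\epsilon_{k+1}-\epsilon_k$ have the same value $\omega$.
\medskip

Call a column stochastic matrix \emph{$d$-stochastic} if it fixes $d$, and let $\Delta_d^{n-1}(x)$ be the set of images of $x$ under such matrices. The polytope $\Delta_d^{n-1}(x_0^\downarrow)$ has an extreme point $z$ which majorises all of its points. The main theorem of \citet[Thm.~6]{SED20} states that, under \textbf{A},
\begin{equation}\label{eq:old}
\reach_{\Lambda_d}(x_0)\subseteq\Delta^{n-1}_e(z)\,.
\end{equation}
The case $x_0=d$ is due to \citet{DES19}, who also show that the bound can fail without \textbf{A}. The theory was developed further by \citet{EMDS23}, who obtain the toy-model reachable sets exactly for qutrits. For general $n$ their bound is again a single majorisation polytope. The mechanism behind these bounds is that, under \textbf{A}, the toy model leaves $\Delta_e^{n-1}(v)$ invariant when $v$ and $(v_k/d_k)_k$ are both non-increasing.

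None of this limits the quantum system, since toy-model trajectories form only a subset of the quantum ones. \citet{SED20} point to this difficulty in their outlook, and \citet{Mal24} notes that non-classical controls might do better in these systems. \citet{MEDS23} reduce the quantum problem to an equivalent control system for the eigenvalues, and \citet{Mal24} uses this to solve some low-dimensional cooling problems. For cooling in discrete steps with a finite machine, a majorisation bound was proved by \citet{Cli19}.

Our method comes from a different line of work. \citet{DTG16} showed that passive states are optimal inputs of one-mode Gaussian channels, by comparing the sums of the $k$ largest eigenvalues with those of a passive solution. \citet{DMLG16} extended this to ladders at $T=0$ with concave rates. They also showed that it fails at $T>0$, already for a qubit. We use their comparison method. At $T>0$ it needs in addition a lower bound on the flux \emph{out of} a subspace, which we obtain from isoperimetric inequalities.

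Theorem~\ref{thm:toy} below replaces \eqref{eq:old} by an identity, under a weaker assumption than \textbf{A}. Theorem~\ref{thm:quantum} proves a stronger inclusion than \eqref{eq:old} for the quantum system, under \textbf{A}. Theorem~\ref{thm:exact} gives the closure of the quantum reachable set when there is also enough dephasing. Theorem~\ref{thm:sharp} shows that these hypotheses cannot be omitted.

\section{Relation to the Controlled Quantum System}

For $V\in\mathbb C^{n\times n}$ let $\hGA_V(\rho):=\frac12(V^\dagger V\rho+\rho V^\dagger V)-V\rho V^\dagger$. With the matrix units $E_{i,j}$, the thermal dissipator of \citet{SED20} is $\hGA_d:=\hGA_{V_1}+\hGA_{V_2}$, where
\[
V_1:=\sum_{k=1}^{n-1}\sqrt{a_k}\,E_{k,k+1}\,,\qquad V_2:=\sum_{k=1}^{n-1}\sqrt{b_k}\,E_{k+1,k}\,.
\]
On diagonal matrices it acts as $B_0$. We also need the spin matrices
\[
J_+:=\sum_{k=1}^{n-1}\sqrt{w_k}\,E_{k,k+1}\,,\qquad J_-:=J_+^\dagger\,,\qquad J_z:=\tfrac12[J_+,J_-]=\diag\big(\tfrac{n+1}2-k\big)_{k=1}^n\,.
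\]
Under \textbf{A} one has $V_1=\sqrt c\,J_+$ and $V_2=\sqrt s\,J_-$, with
\[
s:=\frac1{1+e^{\omega/T}}\,,\qquad c:=1-s>s\,.
\]

For a fixed dephasing rate $\kappa\ge0$, the control system $\Sigma_\kappa$ is
\begin{equation}\label{eq:quantum}
\dot\rho(t)=-{\rm i}[H(t),\rho(t)]-\gamma(t)\,\hGA_d(\rho(t))-\kappa\,\hGA_{J_z}(\rho(t))\,,\qquad\rho(0)=\rho_0\,.
\end{equation}
The controls are a locally integrable Hermitian $H(t)$, a measurable $\gamma(t)\in[0,1]$, and instantaneous unitary conjugations at a locally finite set of times. The quantum system of \citet{SED20} is $\Sigma_0$ with restricted controls, so every upper bound for $\Sigma_0$ applies to it. The toy model is $\Sigma_0$ with diagonal states, $H\equiv H_0$, $\gamma\equiv1$, and permutations as the only unitaries.

Let $\lambda(t)$ be the vector of eigenvalues of $\rho(t)$ in non-increasing order. We write $\rho(t)\prec v$ for $\lambda(t)\prec v$, and we take $x_0:=\lambda(0)$ in \eqref{eq:free}. The time of exposure to the bath is
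\[
\tau(t):=\int_0^t\gamma(t')\,dt'\,.
\]

\section{Thermal Fluxes and Majorisation}

A \emph{leading projection} of rank $k$ for $\rho$ is the projection onto the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. By Ky Fan's principle, it maximises $\tr(P\rho)$ among orthogonal projections $P$ of rank $k$, and the maximum is $S_k(\lambda)$. We put $P^\perp:=I-P$ and write $\|\cdot\|$ for the Hilbert--Schmidt norm.

Suppose that $\rho=\diag(p)$ in some orthonormal basis, and let $P$ project onto the first $k$ basis vectors. Then $\tr(P[H,\rho])=0$ for all $H$. In that basis,
\begin{equation}\label{eq:fluxid}
-\tr\big(P\,\hGA_V(\rho)\big)=\sum_{i\le k<j}\big(|V_{ij}|^2p_j-|V_{ji}|^2p_i\big)\,.
\end{equation}
In particular, a leading projection of rank $k$ satisfies
\begin{equation}\label{eq:flux}
-\tr\big(P\,\hGA_V(\rho)\big)\le\lambda_{k+1}\|PVP^\perp\|^2-\lambda_k\|P^\perp VP\|^2\,.
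\end{equation}
The first lemma turns estimates of this kind into majorisation. It is a version of the comparison argument of \citet{DTG16} which allows for controls and for degenerate eigenvalues.

\begin{lem}\label{lem:comp}
Let $\varphi:\mathbb R\to\mathbb R$ be non-decreasing and let $\rho(\cdot)$ be a trajectory of $\Sigma_\kappa$. Suppose that for almost all $t$ and all $1\le k\le n-1$, some leading projection $P$ of rank $k$ for $\rho(t)$ satisfies
\begin{equation}\label{eq:hyp}
\tr\big(P\dot\rho(t)\big)\le\gamma(t)\,\varphi\big(f_k(\lambda(t))\big)\,.
\end{equation}
Let $v:[0,\infty)\to\mathbb R^n$ be a $C^1$ curve with $S_n(v)\equiv1$ such that, for $1\le k\le n-1$,
\[
S_k(v(0))\ge S_k(\lambda(0))\,,\qquad\tfrac{d}{d\tau}S_k(v)\ge\varphi\big(f_k(v)\big)\,.
\]
Then $S_k(\lambda(t))\le S_k\big(v(\tau(t))\big)$ for all $k$ and $t$. In particular $\rho(t)\prec v(\tau(t))$.
\end{lem}

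\begin{proof}
Eigenvalues are Lipschitz functions of $\rho$ and do not change under unitary conjugation. Hence
\[
\delta(t):=\max_{0\le k\le n}\big[S_k(\lambda(t))-S_k\big(v(\tau(t))\big)\big]\ge0
\]
is locally absolutely continuous, and $\delta(0)=0$. Take a time $t$ with $\delta(t)>0$ at which $\delta$, $\rho$ and $\tau$ are differentiable, $\dot\tau=\gamma$, and \eqref{eq:hyp} holds. The maximum is attained at some $k$ with $1\le k\le n-1$. Comparison with the indices $k-1$ and $k+1$ gives $\lambda_k\ge v_k$ and $\lambda_{k+1}\le v_{k+1}$. Thus $f_k(\lambda)\le f_k(v)$.

Let $P$ be the projection in \eqref{eq:hyp}. By Ky Fan's principle the function
\[
t'\mapsto\delta(t')-\tr(P\rho(t'))+S_k\big(v(\tau(t'))\big)
\]
is non-negative. It vanishes at $t'=t$, so its derivative vanishes there. Therefore
\[
\dot\delta(t)\le\gamma(t)\big[\varphi(f_k(\lambda))-\varphi(f_k(v))\big]\le0\,.
\]
So $\dot\delta\le0$ almost everywhere on $\{\delta>0\}$, which forces $\delta\equiv0$.
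\end{proof}

The second lemma contains the isoperimetric inequalities. The counting step in part (b) is the one used by \citet[proof of Thm.~3.3]{Abr26} for the Lieb--Solovej amplification channel.

\begin{lem}\label{lem:iso}
Let $1\le k\le n-1$.
\begin{itemize}
\item[(a)] If $\chi\in\{0,1\}^n$ has exactly $k$ entries equal to $1$, then $\sum_{j=1}^{n-1}w_j|\chi_j-\chi_{j+1}|\ge w_k$.
\item[(b)] For an orthogonal projection $P$ of rank $k$ put
\[
\alpha:=\|PJ_+P^\perp\|^2\,,\qquad\beta:=\|PJ_-P^\perp\|^2\,,\qquad\zeta:=\|PJ_zP^\perp\|^2\,.
\]
Then
\begin{equation}\label{eq:iso}
\alpha-\beta\le w_k\,,\qquad\alpha+\beta+2\zeta\ge w_k\,,\qquad\alpha+\beta\ge w_k/n\,.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(a) Extend $w$ to an $n$-periodic function on $\mathbb Z$. It is even. For $i,j\ge0$ with $i+j\le n$ one has $w_{i+j}=w_i+w_j-2ij$. If $0\le i,j\le n$ and $i+j>n$, apply this to $n-i$ and $n-j$. Hence $w$ is subadditive on $\mathbb Z$. The claim now follows from $k=\sum_{j=1}^{n-1}j(\chi_j-\chi_{j+1})+n\chi_n$.

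(b) First, $\alpha-\beta=\tr(P[J_+,J_-])=2\tr(PJ_z)\le\sum_{i=1}^k(n+1-2i)=w_k$.

For the second inequality define $A_1,A_2:\mathbb C^n\to\mathbb C^{n-1}$ on the standard basis by $A_1e_i=\sqrt{n-i}\,e_i$ and $A_2e_i=\sqrt{i-1}\,e_{i-1}$. Then
\[
A_1^\dagger A_2=J_+\,,\quad A_1^\dagger A_1=\tfrac{n-1}2I+J_z\,,\quad A_2^\dagger A_2=\tfrac{n-1}2I-J_z\,,\quad A_1A_1^\dagger+A_2A_2^\dagger=nI\,.
\]
Let $R:=\sum_\mu A_\mu PA_\mu^\dagger$. Then $nI-R=\sum_\mu A_\mu P^\perp A_\mu^\dagger$, so $0\le R\le nI$. Moreover $\tr R=k(n-1)$ and
\[
\tr\big(R(nI-R)\big)=\sum_{\mu,\mu'}\|PA_\mu^\dagger A_{\mu'}P^\perp\|^2=\alpha+\beta+2\zeta\,.
\]
The eigenvalues of $R$ lie in the polytope $\{r\in[0,n]^{n-1}\,|\,\sum_ir_i=kn-k\}$. The concave function $\sum_ir_i(n-r_i)$ attains its minimum there at a vertex. At a vertex, all entries but at most one belong to $\{0,n\}$. The remaining entry is congruent to $-k$ modulo $n$, so it equals $n-k$. The minimum is therefore $k(n-k)$.

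For the third inequality write $J_\pm=J_x\pm{\rm i}J_y$ with $J_x,J_y$ Hermitian. By the parallelogram law,
\[
\alpha+\beta=\|[J_x,P]\|^2+\|[J_y,P]\|^2=\tr\big(P\,(\ad_{J_x}^2+\ad_{J_y}^2)(P)\big)\,.
\]
Under the adjoint action, $\mathbb C^{n\times n}$ splits into the spins $\ell=0,\dots,n-1$, and spin $0$ is $\mathbb CI$. On spin $\ell\ge1$ the operator $\ad_{J_x}^2+\ad_{J_y}^2$ has the eigenvalues $\ell(\ell+1)-m^2\ge1$, where $|m|\le\ell$. Hence $\alpha+\beta\ge\|P-\frac knI\|^2=w_k/n$.
\end{proof}

The last lemma is needed only for the counterexamples. It describes how the currents change when the eigenbasis is tilted. Given $\xi_1,\dots,\xi_{n-1}\in\mathbb R$ and $\xi_0=\xi_n:=0$, set
\[
K:=\sum_{j=1}^{n-1}\xi_j(E_{j,j+1}-E_{j+1,j})\,,\qquad U_\vartheta:=e^{-\vartheta K}\,.
\]
For a non-negative sequence $r_0,\dots,r_n$ with $r_0=r_n=0$ put
\[
\nabla^2r_k:=r_{k+1}-2r_k+r_{k-1}\,,\qquad g_j(r):=\xi_j\sqrt{r_{j+1}}-\xi_{j+1}\sqrt{r_j}\,.
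\]
Note that $g_0(r)=g_{n-1}(r)=0$; terms with these factors are omitted below.

\begin{lem}\label{lem:tilt}
Let $p\in\Delta^{n-1}$, $\rho_\vartheta:=U_\vartheta\diag(p)U_\vartheta^\dagger$ and $P_\vartheta:=U_\vartheta(E_{1,1}+\dots+E_{k,k})U_\vartheta^\dagger$, where $1\le k\le n-1$. Then $F_k:=-\tr(P_\vartheta\,\hGA_d(\rho_\vartheta))$ satisfies
\begin{multline}\label{eq:tilt}
F_k=f_k(p)+\vartheta^2\Big[\xi_k^2\big(p_{k+1}\nabla^2a_k-p_k\nabla^2b_k\big)\\
-g_k(a)^2(p_{k+1}-p_{k+2})-g_{k-1}(b)^2(p_{k-1}-p_k)\Big]+O(\vartheta^3)\,.
\end{multline}
\end{lem}

\begin{proof}
Let $W:=\sum_j\sqrt{r_j}E_{j,j+1}$ and $C:=[K,W]$. Then $W_\vartheta:=U_\vartheta^\dagger WU_\vartheta=W+\vartheta C+\frac12\vartheta^2[K,C]+O(\vartheta^3)$. The only non-zero entries of $C$ are
\[
C_{j,j+2}=g_j(r)\,,\qquad C_{j,j}=\xi_j\sqrt{r_j}-\xi_{j-1}\sqrt{r_{j-1}}\,.
\]
Thus $[K,C]_{k,k+1}=\xi_k(C_{k+1,k+1}-C_{k,k})-\xi_{k-1}g_{k-1}(r)+\xi_{k+1}g_k(r)$. Expanding this gives
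\[
(W_\vartheta)_{k,k+1}^2=r_k+\vartheta^2\big[\xi_k^2\,\nabla^2r_k-g_k(r)^2-g_{k-1}(r)^2\big]+O(\vartheta^3)\,.
\]
Also $(W_\vartheta)_{j,j+2}^2=\vartheta^2g_j(r)^2+O(\vartheta^3)$. All off-diagonal entries outside the first two superdiagonals have squares $O(\vartheta^4)$. Insert this into \eqref{eq:fluxid}, with $r=a$ for $V_1$ and $r=b$ for $V_2^\dagger$.
\end{proof}

\section{New Results}

\subsection*{The toy model}

Let
\[
m_k:=a_k-b_k=k(n-k)\tanh\frac{\epsilon_{k+1}-\epsilon_k}{2T}\quad(1\le k\le n-1)\,,\qquad m_0=m_n=0\,.
\]
In place of \textbf{A} we use

\medskip\noindent
\textbf{Assumption B}: The sequence $m_0,\dots,m_n$ is concave.
\medskip

Since $\nabla^2w_k=-2$, assumption \textbf{B} holds in a neighbourhood of every equidistant spectrum. It also holds for an \emph{arbitrary} spectrum whose smallest gap $\omega_{\min}$ satisfies $e^{\omega_{\min}/T}\ge n^2/2$. Indeed, all the hyperbolic tangents are then at least $1-4/n^2$, so $\nabla^2m_k\le-2+8w_k/n^2\le0$. At $T=0$, concavity of the rates is the hypothesis of \citet{DMLG16}.

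\begin{thm}\label{thm:toy}
The following statements are equivalent.
\begin{itemize}
\item[(i)] Assumption \textbf{B} holds.
\item[(ii)] For every $x_0\in\Delta^{n-1}$, every trajectory of $\Lambda_d$ from $x_0$ satisfies $x(t)\prec e^{-tB_0}x_0^\downarrow$ for all $t\ge0$.
\end{itemize}
If they hold, then each $y(\tau)$ has non-increasing entries, and
\begin{equation}\label{eq:hull}
\overline{\conv}\;\reach_{\Lambda_d}(x_0)=\conv\big\{\pi(y(\tau))\,\big|\,\pi\in\mathcal S_n,\ \tau\in[0,\infty]\big\}\,.
\end{equation}
\end{thm}

\begin{proof}
Assume \textbf{B} and let $\rho(t)=\diag(x(t))$. Choose a diagonal leading projection $P=\diag(\chi)$ of rank $k$. By \eqref{eq:flux},
\[
\tr(P\dot\rho)\le\lambda_{k+1}\In-\lambda_k\Out\,,\qquad
\In:=\sum_{\mu=1,2}\|PV_\mu P^\perp\|^2\,,\quad\Out:=\sum_{\mu=1,2}\|P^\perp V_\mu P\|^2\,.
\]
An index $j$ with $(\chi_j,\chi_{j+1})=(1,0)$ contributes $a_j$ to $\In$ and $b_j$ to $\Out$. For $(0,1)$ the roles are exchanged, and the other indices contribute nothing. Lemma~\ref{lem:iso}(a) and \textbf{B} therefore give
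\begin{align*}
\In+\Out&=\sum_{j=1}^{n-1}w_j|\chi_j-\chi_{j+1}|\ge w_k\,,\\
\In-\Out&=\sum_{j=1}^{n-1}m_j(\chi_j-\chi_{j+1})=\sum_{i=1}^n\chi_i(m_i-m_{i-1})\le m_k\,.
\end{align*}
Consequently
\begin{align*}
\tr(P\dot\rho)&\le\tfrac12(\lambda_k+\lambda_{k+1})(\In-\Out)-\tfrac12(\lambda_k-\lambda_{k+1})(\In+\Out)\\
&\le\tfrac12(\lambda_k+\lambda_{k+1})\,m_k-\tfrac12(\lambda_k-\lambda_{k+1})\,w_k=f_k(\lambda)\,.
\end{align*}
Lemma~\ref{lem:comp} with $\varphi={\rm id}$ and $v=y$ yields $S_k(x(t)^\downarrow)\le S_k(y(t))$, which implies (ii). Applied to the trajectory $x=y$, the same inequality shows that $y(t)$ is sorted.

The right side of \eqref{eq:hull} is compact and convex, and it contains the reachable set by (ii). Conversely, $\pi(y(\tau))$ is reachable for every finite $\tau$. This proves \eqref{eq:hull}.

Now assume (ii) and fix $1\le k\le n-1$. Let $x_0$ have strictly decreasing entries, so that $y(t)$ is sorted for small $t$. Let $\pi$ exchange $k$ and $k+1$, and put $x(t)=e^{-tB_0}\pi(x_0)$. By (ii),
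\[
S_{k-1}(x(t))+x_{k+1}(t)\le S_k(y(t))
\]
for small $t$, with equality at $t=0$. Differentiation gives $(f_{k-1}+f_{k+1}-f_k)(\pi(x_0))\le f_k(x_0)$. As $x_0$ tends to the uniform vector, this becomes $m_{k-1}+m_{k+1}\le2m_k$.
\end{proof}

Since $e^{-\tau B_0}$ is $d$-stochastic, $y(\tau)\prec z$ for all $\tau$. Thus \eqref{eq:hull} implies \eqref{eq:old}, and no closed convex set can improve on \eqref{eq:hull}. Moreover, under \textbf{B} one and the same protocol, to sort and then wait, maximises every Schur-convex function of $x(t)$ at every time $t$.

\subsection*{The quantum system}

\begin{defi}\label{def:zstar}
Let $\psi$ be the least concave function on $[0,1]$ with $\psi(S_k(d))\ge S_k(x_0^\downarrow)$ for $0\le k\le n$. Define $z^*$ by $S_k(z^*):=\psi(S_k(d))$.
\end{defi}

The function $\psi$ is non-decreasing, with $\psi(0)=0$ and $\psi(1)=1$, and its slopes are the ratios $z_k^*/d_k$. Hence $z^*$ is a sorted probability vector with $x_0\prec z^*$. Under \textbf{A} we also set
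\begin{equation}\label{eq:eta}
\sigma:=\min\Big\{1,\frac\kappa{2s}\Big\}\,,\qquad\eta:=\sigma+\frac{1-\sigma}n\,,\qquad
\varphi_\eta(u):=\begin{cases}u\,,&u\ge0\,,\\\eta u\,,&u<0\,.\end{cases}
\end{equation}
Let $\hat y(\tau)\in\mathbb R^n$ be the solution of the globally Lipschitz system
\[
\tfrac d{d\tau}S_k(\hat y)=\varphi_\eta\big(f_k(\hat y)\big)\quad(1\le k\le n-1)\,,\qquad S_n(\hat y)\equiv1\,,\qquad\hat y(0)=x_0^\downarrow\,.
\]
This is free relaxation with the upward net currents slowed down by the factor $\eta\in[\frac1n,1]$.

\begin{thm}\label{thm:quantum}
Assume \textbf{A} and let $\kappa\ge0$. Every trajectory of $\Sigma_\kappa$, from any density matrix $\rho_0$, has the following properties.
\begin{itemize}
\item[(a)] $\rho(t)\prec z^*$ for all $t$. Among the invariant sets of the form $\{\rho\,|\,\rho\prec v\}$, $v\in\Delta^{n-1}$, that contain $\rho_0$, the one with $v=z^*$ is the smallest. Moreover $\Delta_e^{n-1}(z^*)\subseteq\Delta_e^{n-1}(z)$, and this inclusion is strict unless the ratios $(x_0^\downarrow)_k/d_k$ are non-increasing.
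\item[(b)] $S_k(\lambda(t))\le S_k\big(\hat y(\tau(t))\big)$ for all $k$ and $t$.
\item[(c)] If the ratios $(x_0^\downarrow)_k/d_k$ are non-decreasing, then $\rho(t)\prec y(\tau(t))$ for all $t$.
\item[(d)] $S_k(\lambda(t))\le S_k(d)+M e^{-\eta\nu\tau(t)}$, where $\nu>0$ is the spectral gap of $B_0$ and $M$ depends only on $B_0$.
\end{itemize}
\end{thm}

\begin{proof}
We first verify \eqref{eq:hyp} with $\varphi=\varphi_\eta$. Let $P$ be a leading projection of rank $k$, and let $\alpha,\beta,\zeta$ be as in Lemma~\ref{lem:iso}. Put
\[
u:=c\lambda_{k+1}-s\lambda_k=f_k(\lambda)/w_k\,,\qquad u':=c\lambda_k-s\lambda_{k+1}\,.
\]
Since $u'-u=\lambda_k-\lambda_{k+1}$ and $u'+u=(c-s)(\lambda_k+\lambda_{k+1})$, we have $u'\ge|u|$. Apply \eqref{eq:flux} to $\sqrt cJ_+$, $\sqrt sJ_-$ and $J_z$. As the dephasing term is non-positive and $\gamma\le1$, this gives
\[
\tr(P\dot\rho)\le\gamma\,G\,,\qquad G:=\alpha u-\beta u'-\kappa\zeta(\lambda_k-\lambda_{k+1})\,.
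\]
If $u\ge0$, then \eqref{eq:iso} gives $G\le(\alpha-\beta)u\le w_ku$. If $u<0$, then $-u'\le u$ and $-u\le s(\lambda_k-\lambda_{k+1})$, and \eqref{eq:iso} gives
\[
G\le u\Big(\alpha+\beta+\frac\kappa s\zeta\Big)\le u\big[\sigma(\alpha+\beta+2\zeta)+(1-\sigma)(\alpha+\beta)\big]\le\eta\,w_ku\,.
\]
In both cases $G\le\varphi_\eta(f_k(\lambda))$. Hence Lemma~\ref{lem:comp} applies, and the choice $v=\hat y$ proves (b).

(a) Let $v\in\Delta^{n-1}$ be sorted. If $f_k(v)\le0$ for all $k$, the constant curve $v$ is admissible in Lemma~\ref{lem:comp}, so $\{\rho\prec v\}$ is invariant. If some $f_k(v)>0$, free evolution from $\diag(v)$ leaves this set. Since $a_kd_{k+1}=b_kd_k$, invariance is thus equivalent to $v_k/d_k$ being non-increasing. This in turn says that the polygon through the points $(S_k(d),S_k(v))$ is concave. By Definition~\ref{def:zstar}, $z^*$ has this property and is majorised by every such $v$ with $x_0\prec v$.

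To compare with $z$, note that the indices $k$ with $S_k(z^*)=S_k(x_0^\downarrow)$ cut $\{1,\dots,n\}$ into consecutive blocks, and $z^*_k/d_k$ is constant on each block. Thus $z^*=\Pi x_0^\downarrow$, where the $d$-stochastic matrix $\Pi$ redistributes the mass of each block in proportion to $d$. Hence $z^*\prec z$.

If the ratios $(x_0^\downarrow)_k/d_k$ are not non-increasing, then $z^*\ne x_0^\downarrow$, so $x_0^\downarrow$ is not proportional to $d$ on some block. Choose $i<j$ in that block and a vector $h$ supported on it with $h^\top d=0$ and $h^\top x_0^\downarrow=1$. For small $\delta>0$ the matrix $\Pi+\delta(e_i-e_j)h^\top$ is $d$-stochastic. So $z^*+\delta(e_i-e_j)$ is majorised by $z$. It is not majorised by $z^*$, because its Euclidean norm is larger.

For (c) and (d) define an $(n-1)\times(n-1)$ matrix $L$ by
\[
(Lh)_k:=a_k(h_{k+1}-h_k)-b_k(h_k-h_{k-1})\,,\qquad h_0=h_n:=0\,.
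\]
It is irreducible and its off-diagonal entries are non-negative.

(c) The hypothesis says that $f_k(y(0))\ge0$ for all $k$. By \eqref{eq:current}, the vector of currents $f_k(y(\tau))$ solves $\dot f=Lf$, so it stays non-negative. Hence $\hat y=y$, and (b) applies.

(d) In the coordinates $h_k=S_k(\cdot)$, the matrix $L$ is the restriction of $-B_0$ to the vectors with sum zero. By the Perron--Frobenius theorem there is $h$ with $Lh=-\nu h$ and all $h_k\ge1$. Define $v$ by $S_k(v(\tau)):=S_k(d)+e^{-\eta\nu\tau}h_k$ for $0\le k\le n$. Then $f_k(v)=-\nu e^{-\eta\nu\tau}h_k<0$ for $1\le k\le n-1$, so $\frac d{d\tau}S_k(v)=\varphi_\eta(f_k(v))$. Lemma~\ref{lem:comp} gives the claim with $M=\max_kh_k$.
\end{proof}

For $\kappa=0$, part (a) extends \eqref{eq:old} to the full quantum system of \citet{SED20}. Part (c) covers, for instance, all Gibbs states hotter than the bath. For these, no coherent control cools faster than free relaxation, as measured by any Schur-convex function.

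\begin{exmp}
Assume \textbf{A}, put $q:=e^{-\omega/T}$, and let $x_0=\frac1{n-1}(1,\dots,1,0)^\top$ with $n\geq3$. Then $z^*_1=(1-q)/(1-q^{n-1})$.

Take first $n=3$ and $q=\frac13$, so that $d=\frac1{13}(9,3,1)^\top$. The vector $(\frac56,\frac16,0)^\top$ lies in $\Delta_d^2(x_0)$: move all of level $2$ to level $1$, and a third of level $1$ to level $2$. So \eqref{eq:old} allows a population of $\frac56$. The best invariant majorisation polytope allows $z^*_1=\frac34$. On the other hand,
\[
y_1(\tau)=\tfrac9{13}-\tfrac1{26}e^{-2\tau}\Big(5\cosh\tfrac{\sqrt3}2\tau-2\sqrt3\sinh\tfrac{\sqrt3}2\tau\Big)<\tfrac9{13}\,.
\]
By Theorem~\ref{thm:toy}, the supremum of all populations reachable in the toy model is exactly $\frac9{13}$.

Now fix $q\le\frac12$ and let $n$ grow. Since $d_1\ge\frac12$, there is a $d$-stochastic matrix that moves all levels $j\ge2$ to level $1$, and level $1$ to $j\geq 2$ with probability $d_j/d_1$. Hence the largest entry of $z$ is at least $1-\frac1{n-1}$, and the polytope in \eqref{eq:old} tends to the whole simplex. In contrast, Theorem~\ref{thm:quantum}(a) bounds the largest eigenvalue by $z_1^*$ under all quantum controls. This exceeds the asymptotically attainable value $d_1=(1-q)/(1-q^n)$ by only $O(q^{n-1})$.
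\end{exmp}

With enough dephasing, the bounds become a complete description. The lower inclusion below uses switchable noise as in \citet{BWS16}, in the Schur--Horn form described by \citet{EMDS23}.

\begin{thm}\label{thm:exact}
Assume \textbf{A} and let
\begin{equation}\label{eq:threshold}
\kappa\ge2s=\frac2{1+e^{\omega/T}}\,.
\end{equation}
Then every trajectory of $\Sigma_\kappa$ satisfies $\rho(t)\prec y(\tau(t))$ for all $t$, and
\begin{equation}\label{eq:exact}
\overline{\reach_{\Sigma_\kappa}(\rho_0)}=\big\{\rho\,\big|\,\rho\prec y(\tau)\text{ for some }\tau\in[0,\infty]\big\}\,.
\end{equation}
\end{thm}

\begin{proof}
Here $\eta=1$, so $\hat y=y$ and the first claim is Theorem~\ref{thm:quantum}(b). The right side of \eqref{eq:exact} is closed, because $y$ is continuous on the compact set $[0,\infty]$. This proves `$\subseteq$'.

Conversely, let $\rho\prec y(\tau)$ and let $\lambda$ be the spectrum of $\rho$. Rotate $\rho_0$ to $\diag(x_0^\downarrow)$ and evolve with $H=H_0$ and $\gamma=1$. This reaches $\diag(y(\tau))$, in the limit if $\tau=\infty$. By the Schur--Horn theorem \citep{MOA11}, some unitary conjugate of that state has diagonal $\lambda$. Apply this unitary and set $\gamma=0$. The diagonal now stays fixed, while the modulus of the $(i,j)$ entry decays as $e^{-\kappa(i-j)^2t/2}$. So the state tends to $\diag(\lambda)$, which a last unitary maps to $\rho$. Every step depends continuously on the state, so $\rho$ lies in the closure of the reachable set.
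\end{proof}

The threshold \eqref{eq:threshold} does not depend on $n$ and is exponentially small at low temperature. Applied to uncontrolled trajectories, Theorem~\ref{thm:exact} says that passive inputs are optimal for this semigroup at finite temperature.

\subsection*{Necessity of the hypotheses}

For $n=2$ and $\kappa=0$, the effect in part (a) below is the counterexample of \citet{DMLG16}.

\begin{thm}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Assume \textbf{A} and $\kappa<2s$. There is a pure state whose trajectory under $H\equiv H_0$ and $\gamma\equiv1$ violates $\rho(t)\prec y(t)$ for all small $t>0$.
\item[(b)] Assume \textbf{A} and $n\ge3$. For some $\rho_0$, the set $\reach_{\Sigma_0}(\rho_0)$ is not contained in the right side of \eqref{eq:exact}.
\item[(c)] If \textbf{A} fails, then $\reach_{\Sigma_0}(\diag(d))$ contains a state that is not majorised by $d$.
\end{itemize}
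\end{thm}

\begin{proof}
In each case we start from a state $\rho_\vartheta$ as in Lemma~\ref{lem:tilt}, with $p$ sorted, and take $H\equiv H_0$ and $\gamma\equiv1$. By Ky Fan's principle,
\begin{equation}\label{eq:short}
S_k(\lambda(t))\ge S_k(p)+t\big[F_k-\kappa\tr(P_\vartheta\hGA_{J_z}(\rho_\vartheta))\big]+o(t)\,.
\end{equation}

(a) Take $p=e_1$, $k=1$, $\xi_1=1$ and all other $\xi_j=0$. Lemma~\ref{lem:tilt} gives $F_1=f_1(p)+2s\vartheta^2+O(\vartheta^3)$. The only off-diagonal entry in the first row of $[K,J_z]$ is $[K,J_z]_{1,2}=-1$. So \eqref{eq:fluxid} gives $\tr(P_\vartheta\hGA_{J_z}(\rho_\vartheta))=\vartheta^2+O(\vartheta^3)$. For small $\vartheta\ne0$ the bracket in \eqref{eq:short} therefore exceeds $f_1(p)=\dot y_1(0)$.

(b) Take $p=\frac1{n-1}(1,\dots,1,0)^\top$ and write $f_k=f_k(p)$. Then $f_{n-2}>0>f_{n-1}$. Let $\xi_j=\sqrt{w_j}$ for $j\le n-2$ and $\xi_{n-1}=(1+\delta)\sqrt{w_{n-1}}$. All $g_j(a)$ and $g_j(b)$ are $O(\delta)$, so \eqref{eq:tilt} gives
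\[
\frac{F_{n-2}}{f_{n-2}}-\frac{F_{n-1}}{f_{n-1}}=\vartheta^2\big(4\delta+O(\delta^2)\big)+O(\vartheta^3)\,.
\]
Fix $\delta>0$ and then $\vartheta>0$ so small that this is positive.

Suppose that $\rho(t)\prec y(\tau_t)$ for all small $t>0$. Recall that $y(\tau)$ is sorted, by Theorem~\ref{thm:toy}. We have $y_n(\tau)>0$ for all $\tau\in(0,\infty]$, while $\lambda_n(t)\to0$ as $t\to0$. Hence $\tau_t\to0$. Now \eqref{eq:short} gives $f_k\tau_t(1+o(1))\ge F_kt+o(t)$ for $k=n-2$ and $k=n-1$. In view of the signs of $f_k$,
\[
\frac{F_{n-2}}{f_{n-2}}\le\liminf_{t\to0}\frac{\tau_t}t\le\frac{F_{n-1}}{f_{n-1}}\,,
\]
which is a contradiction.

(c) Put $\Omega_j:=a_{j+1}b_j-a_jb_{j+1}$, so that $\Omega_0=\Omega_{n-1}=0$. For $1\le j\le n-2$, $\Omega_j$ vanishes exactly when the gaps $j$ and $j+1$ are equal. Since \textbf{A} fails, there is a $k$ with $\Omega_k>\Omega_{k-1}$. Take $p=d$ and
\[
\xi_k=1\,,\qquad\xi_{k+1}=\sqrt{a_{k+1}/a_k}\,,\qquad\xi_{k-1}=\sqrt{b_{k-1}/b_k}\,,
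\]
with all other $\xi_j=0$. Then $g_k(a)=g_{k-1}(b)=0$. Using $a_kd_{k+1}=b_kd_k$, equation \eqref{eq:tilt} becomes
\[
F_k=\vartheta^2\,\frac{d_{k+1}}{b_k}\,(\Omega_k-\Omega_{k-1})+O(\vartheta^3)\,,
\]
which is positive for small $\vartheta\neq0$. The state $\rho_\vartheta$ is reachable from $\diag(d)$, and \eqref{eq:short} gives $S_k(\lambda(t))>S_k(d)$ for small $t>0$.
\end{proof}

For $x_0=d$ one has $z^*=d$. So the bound $\rho(t)\prec z^*$ holds for $\Sigma_0$ and all initial states \emph{if and only if} the energies are equidistant. If \textbf{B} holds but \textbf{A} does not, permutations cannot take the Gibbs state out of $\Delta_e^{n-1}(d)$, while general unitaries can.

\medskip
{\em Conclusion and Outlook} ---
Under assumption \textbf{B}, a single uncontrolled trajectory determines the closed convex hull of the toy-model reachable set. Under \textbf{A}, with instantaneous unitaries and dephasing rate $\kappa\ge2s$, it determines the closure of the quantum reachable set. For $\kappa<2s$, which includes the system of \citet{SED20}, we have obtained the bounds of Theorem~\ref{thm:quantum} but not the reachable set itself. Theorem~\ref{thm:sharp}(b) shows that for $\kappa=0$ and $n\ge3$ its description must involve coherences. We also leave open the shape of the toy-model reachable set inside its convex hull for $n\ge4$.

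\begin{thebibliography}{99}

\bibitem[Abreu(2026)]{Abr26}
L.D. Abreu (2026).
Isospectral majorization and isoperimetric inequalities for coherent states on the Bloch sphere.
arXiv:2608.12248.

\bibitem[Bergholm et~al.(2016)]{BWS16}
V. Bergholm, F.K. Wilhelm and T. Schulte-Herbr\"uggen (2016).
Arbitrary $n$-qubit state transfer implemented by coherent control and simplest switchable local noise.
arXiv:1605.06473.

\bibitem[Clivaz et~al.(2019)]{Cli19}
F. Clivaz, R. Silva, G. Haack, J.B. Brask, N. Brunner and M. Huber (2019).
Unifying paradigms of quantum refrigeration: A universal and attainable bound on cooling.
arXiv:1903.04970.

\bibitem[De~Palma et~al.(2016a)]{DTG16}
G. De Palma, D. Trevisan and V. Giovannetti (2016a).
Passive states optimize the output of bosonic Gaussian quantum channels.
\emph{IEEE Trans. Inf. Theory} 62, 2895.

\bibitem[De~Palma et~al.(2016b)]{DMLG16}
G. De Palma, A. Mari, S. Lloyd and V. Giovannetti (2016b).
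Passive states as optimal inputs for single-jump lossy quantum channels.
arXiv:1603.05798.

\bibitem[Dirr et~al.(2019)]{DES19}
G. Dirr, F. vom Ende and T. Schulte-Herbr\"uggen (2019).
Reachable sets from toy models to controlled Markovian quantum systems.
arXiv:1905.01224.

\bibitem[Malvetti(2024)]{Mal24}
E. Malvetti (2024).
Provably time-optimal cooling of Markovian quantum systems.
arXiv:2403.05285.

\bibitem[Malvetti et~al.(2023)]{MEDS23}
E. Malvetti, F. vom Ende, G. Dirr and T. Schulte-Herbr\"uggen (2023).
Reachability, coolability, and stabilizability of open Markovian quantum systems with fast unitary control.
arXiv:2308.00561.

\bibitem[Marshall et~al.(2011)]{MOA11}
A.W. Marshall, I. Olkin and B.C. Arnold (2011).
\emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed.
Springer, New York.

\bibitem[Schulte-Herbr\"uggen et~al.(2020)]{SED20}
T. Schulte-Herbr\"uggen, F. vom Ende and G. Dirr (2020).
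Exploring the limits of open quantum dynamics I: Motivation, new results from toy models to applications.
arXiv:2003.06018.

\bibitem[vom~Ende et~al.(2023)]{EMDS23}
F. vom Ende, E. Malvetti, G. Dirr and T. Schulte-Herbr\"uggen (2023).
Exploring the limits of controlled Markovian quantum dynamics with thermal resources.
arXiv:2303.01891.

\end{thebibliography}

\end{document}
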